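\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\re}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}

\title{Random step lengths make alternating projections\\
superpolynomially fast in finite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a closed convex set $K$ and an affine manifold $U$ in $\re^n$, the Method of
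Alternating Projections (MAP) and the Circumcentered-Reflection Method (CRM) move
along the same ray and differ only in the length of the step. CRM converges
linearly on some tangential problems where MAP is sublinear, but on others both
are sublinear. We show that a suitable choice of lengths beats every polynomial
rate whenever the distance between $K$ and $U$ is attained, whether or not the
sets meet. We construct one random sequence of step lengths, independent of the
problem and of its dimension, such that on each such problem, almost surely, the
smallest residual up to iteration $k$ is at most $\exp(-k^\alpha)$ for all large
$k$. The exponent $\alpha>0$ depends only on $\dim U$, and is exponentially small
in it. No error bound is assumed and no halfspaces are stored. When $K$ is
semialgebraic, a variant that keeps track of the smallest residual makes the
iterates themselves converge, almost surely, at the rate $\exp(-k^{\alpha/2})$.
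The residual estimate holds, up to a constant factor, for the normalized gradient
method on any convex function on $\re^d$ that has a minimizer and a locally
Lipschitz gradient.
\end{abstract}

\section{Introduction}\label{s1}

The convex feasibility problem asks for a point common to finitely many closed
convex sets. Through the product space of Pierra \cite{Pierra}, it reduces to the
case of one nonempty closed convex set $K\subset\re^n$ and one affine manifold
$U\subset\re^n$. We allow the sets to be disjoint, and look for a point of
\[
S:=\{x\in U\mid \dist(x,K)=\delta\},\qquad \delta:=\inf_{x\in U}\dist(x,K).
\]
We assume that $S\ne\emptyset$ and $d:=\dim U\ge1$. If the sets meet, then
$S=K\cap U$. Otherwise each $x\in S$ gives a best approximation pair
$(x,P_K(x))$, where $P_K$ is the orthogonal projection onto $K$.

The \emph{Method of Alternating Projections} (MAP) iterates $T=P_U\circ P_K$. Its
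fixed points are the points of $S$, and we call $\norm{x-T(x)}$ the
\emph{residual} at $x$. The \emph{Circumcentered-Reflection Method} (CRM)
\cite{BBS18,BBS21} sends $x\in U$ to the circumcenter $C(x)$ of $x$, $R_K(x)$ and
$R_U(R_K(x))$, where $R_K=2P_K-\Id$ and $R_U=2P_U-\Id$. The point $C(x)$ lies on
the ray from $x$ through $T(x)$. Thus CRM is MAP with another step length, like
the extrapolated methods of \cite{Pierra,BCK}.

Arefidamghani, Behling, Bello-Cruz, Iusem and Santos \cite{ABBIS} showed that this
change of length can change the type of convergence. For a family of smooth
epigraphs tangent to a hyperplane, they proved that MAP is sublinear and CRM is
linear. For a radial family in which the hyperplane meets the interior of the
epigraph, they proved that MAP is linear and CRM is superlinear. Later work has
found the sharp constant of CRM on subspaces \cite{BC1}, and superlinear and
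quadratic rates for a centralized variant under smoothness and interiority
assumptions \cite{cCRM,BC2}.

The gain has limits. For general semialgebraic sets, alternating projections are
only guaranteed a polynomial rate \cite{BLY}, and in Section~\ref{s5} we give a
semialgebraic set in $\re^3$ on which neither MAP nor CRM is faster than
$k^{-1/2}$. When $\delta>0$, every CRM step has length at least $\delta$, so CRM
cannot converge. This leaves open the general question behind \cite{ABBIS}: can
the step length, by itself, remove the polynomial slowness of MAP on every
problem?

We prove that it can. Consider the iteration
\begin{equation}\label{method}
x^{k+1}=x^k+\rho_k\,\frac{T(x^k)-x^k}{\norm{T(x^k)-x^k}},\qquad x^0\in U,
\end{equation}
which stays at $x^k$ if $x^k\in S$. In Section~\ref{s3} we construct a random
sequence $(\rho_k)$ with $\sum\rho_k=\infty$ and $\sum\rho_k^2<1$. Its law depends
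neither on the sets nor on the dimension, and it can be drawn before the problem
is seen. The results of Sections~\ref{s4} and~\ref{s5} show that, for each $K$,
$U$ and $x^0$, almost surely $(x^k)$ converges to a point of $S$ and
\begin{equation}\label{alpha}
\min_{i\le k}\norm{x^i-T(x^i)}\le\exp(-k^{\alpha})\quad\text{for all large }k,
\qquad \alpha:=\frac1{8d\,7^d}.
\end{equation}
So the number of projections needed to reach residual $\varepsilon$ is polynomial
in $\log(1/\varepsilon)$. If $K$ is semialgebraic and the lengths are damped by a
function of the smallest residual seen so far, then the distance from $x^k$ to its
limit is eventually at most $\exp(-k^{\alpha/2})$, again almost surely. These
rates are slower than linear, and our constants are far too large for practical
use. The purpose is to determine what step lengths alone can achieve.

Iteration \eqref{method} is the normalized gradient method of Shor \cite{Shor}
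applied to $\frac12\dist^2(\cdot,K)$ on $U$, and we prove our theorems for general
smooth convex functions. In that setting, geometrically decreasing lengths give
linear convergence when the angle between the negative gradient and the direction
to the solution stays away from $\pi/2$ \cite{Shor,Goffin}. The silver stepsizes
\cite{AP} accelerate gradient descent to a better polynomial rate, independent of
the dimension, and random stepsizes accelerate it on quadratics \cite{Kal}. The
closest results we know are those of Davis, Drusvyatskiy and Jiang \cite{DDJ,DD}.
They combine short gradient steps with long Polyak steps and obtain nearly linear
local convergence under fourth-order growth, with additional regularity. Our rate
is weaker, but it is global and needs no growth condition, no second derivatives
and no function values. Bounds polynomial in $\log(1/\varepsilon)$ in fixed
dimension are classical for cutting-plane methods \cite{NY}, and are available
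with little memory through recursion on blocks of coordinates \cite{BZJ}. Those
methods do not confine their steps to the current gradient ray. Some dependence on
the dimension is unavoidable, by the lower bounds in \cite{NY}.

Our lengths are nested: many short steps prepare each long one, and the short steps
are arranged in the same way. This pattern appears in \cite{DDJ} with two levels,
and in the telescopic integrators of Gear and Kevrekidis \cite{GK} with several.
Our analysis replaces their geometric or spectral assumptions by a count of
dimensions. We show that, with high probability, a pattern with $j$ levels finds a
very small gradient, travels far, or meets gradient directions that are not all
close to a prescribed $j$-dimensional subspace. When $j=d$ the third alternative is
impossible, and the existence of a minimizer excludes the second.

\section{Preliminaries}\label{s2}

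We begin with the relation between the two methods and the gradient of the squared
distance. We identify $U$ isometrically with $\re^d$.

\begin{proposition}\label{pgrad}
The function $f=\frac12\dist^2(\cdot,K)$ is convex and differentiable on $U$, its
set of minimizers is $S$, and $\nabla f=\Id-T$ is $1$-Lipschitz. For
$x\in U\setminus S$,
\begin{equation}\label{crm}
C(x)=x+\frac{\dist^2(x,K)}{\norm{T(x)-x}^2}\,\bigl(T(x)-x\bigr).
\end{equation}
\end{proposition}

\begin{proof}
On $\re^n$, the convex function $\frac12\dist^2(\cdot,K)$ has the nonexpansive
gradient $\Id-P_K$; see \cite[Chapters 4 and 12]{BCbook}. Restriction to $U$ gives
the first statement. Formula \eqref{crm} is known \cite{BBS21,BC1}, and is checked
as follows. Its right-hand side lies on the bisector of $x$ and $R_K(x)$. It lies
in $U$, so it is equidistant from $R_K(x)$ and $R_U(R_K(x))$. Finally, it is in
the affine hull of the three points, because
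$T(x)=\frac12x+\frac14R_K(x)+\frac14R_U(R_K(x))$.
\end{proof}

Until the end of Section~\ref{s4}, $f:\re^d\to\re$ is any convex differentiable
function. We set $e(x):=\nabla f(x)/\norm{\nabla f(x)}$, with $e(x):=0$ when
$\nabla f(x)=0$.

\begin{definition}
A \emph{word} is a finite, possibly empty, sequence $W=(\rho_0,\dots,\rho_{m-1})$
of positive numbers. Its \emph{energy} is $\sum\rho_k^2$, and $rW$ is the word
with entries $r\rho_k$. The \emph{run} of $W$ from $y^0$ is given by
$y^{k+1}=y^k-\rho_ke(y^k)$. It \emph{visits} the points $y^0,\dots,y^m$. A point
$z$ \emph{lies below} the run if $f(z)\le f(y^k)$ for $0\le k\le m$. In that case
the \emph{gain} of the run with respect to $z$ is
\[
G:=\sum_{k<m}\rho_k\scal{e(y^k)}{y^k-z}.
\]
\end{definition}

The first lemma collects the standard estimates for this iteration.

\begin{lemma}\label{lfejer}
Consider a run with $m$ steps and energy at most $\sigma^2$. Then
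$\sum_k\rho_k\le\sigma\sqrt m$. If $z$ lies below the run, then all terms of $G$
are nonnegative and
\[
2G\le\norm{y^0-z}^2+\sigma^2,\qquad
\norm{y^l-z}^2\le\norm{y^k-z}^2+\sigma^2\quad(k\le l).
\]
\end{lemma}

\begin{proof}
The first bound is the Cauchy--Schwarz inequality. Convexity gives
$\scal{\nabla f(y^k)}{y^k-z}\ge f(y^k)-f(z)\ge0$. The rest follows by summing
\begin{equation}\label{step}
\norm{y^{k+1}-w}^2\le\norm{y^k-w}^2-2\rho_k\scal{e(y^k)}{y^k-w}+\rho_k^2,
\end{equation}
which holds for every $w$, with $w=z$.
\end{proof}

The second lemma says that a run cannot travel far while merely circling around
$z$. Its proof applies \eqref{step} with $w$ equal to an earlier iterate, a device
familiar from last-iterate analyses such as \cite{SZ}.

\begin{lemma}\label{ldrift}
Consider a run with $m\le A$ steps and energy at most $\sigma^2$, and let $z$ lie
below it. Suppose that $\norm{\nabla f}\ge\varepsilon>0$ at all visited points,
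and that $J\ge0$ is an integer with
\[
f(y^0)-f(z)\le2^J\eta,\qquad \eta:=\frac{\varepsilon\sigma}{2\sqrt A}.
\]
Then $\norm{y^m-y^0}^2\le2(J+1)(G+\sigma^2)$.
\end{lemma}

\begin{proof}
Put $a_k:=f(y^k)-f(z)\ge0$. We cut the run into pieces at indices
$0=k_0<k_1<\cdots$, as follows. Suppose that $k_q<m$. If $a_{k_q}\le\eta$, take
$k_{q+1}=m$. Otherwise, let $k_{q+1}$ be the first $k>k_q$ with
$a_k\le a_{k_q}/2$, or $m$ if there is none. After $J$ halvings the value is at
most $\eta$, so there are at most $J+1$ pieces.

Let $w=y^{k_q}$ and $k_q\le k<k_{q+1}$. In both cases of the construction,
$a_{k_q}-a_k\le a_k+\eta$. Using convexity twice,
\[
\scal{e(y^k)}{w-y^k}\le\frac{a_{k_q}-a_k}{\norm{\nabla f(y^k)}}
\le\frac{a_k}{\norm{\nabla f(y^k)}}+\frac\eta\varepsilon
\le\scal{e(y^k)}{y^k-z}+\frac\eta\varepsilon .
\]
We insert this in \eqref{step}, and sum over each piece and then over all pieces:
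\[
\sum_q\norm{y^{k_{q+1}}-y^{k_q}}^2
\le2G+\frac{2\eta}\varepsilon\,\sigma\sqrt A+\sigma^2=2G+2\sigma^2 .
\]
The triangle and Cauchy--Schwarz inequalities give the result.
\end{proof}

\section{A random sequence of step lengths}\label{s3}

Fix an integer $t\ge2$ and put $A_j:=t^{7^j}$, so that $A_j=A_{j-1}^7$. We define
random words $W_j=W_j(t)$ by recursion. Each takes finitely many values, and all
random choices below are independent.

\begin{definition}\label{dword}
The word $W_0$ is empty. For $j\ge1$, let $A:=A_{j-1}$ and $N:=A^5$.
\begin{enumerate}[(i)]
\item A \emph{truncated copy} $\widetilde W_{j-1}$ is obtained by drawing $W_{j-1}$
and tossing a fair coin. On heads we keep the whole word. On tails we draw $\tau$
uniformly from $\{0,\dots,A-1\}$ and keep the first $\tau$ entries, or all entries
if there are fewer.
\item A \emph{stage} of order $j$ and size $r>0$ is a concatenation of $N$
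\emph{rounds}. With $\rho:=r/\sqrt{2N}$, each round consists of a fresh copy of
$\rho\widetilde W_{j-1}$, called its \emph{inner part}, followed by the single
entry $\rho$.
\item The word $W_j$ is the concatenation of $t$ stages of order $j$, with sizes
$2^{-1},2^{-2},\dots,2^{-t}$.
\end{enumerate}
\end{definition}

For instance, $W_1$ consists of blocks of equal steps whose length is halved from
one block to the next. The word $W_2$ repeatedly runs a scaled $W_1$, interrupts
it at a random time, and takes one long step.

\begin{lemma}\label{lsize}
A stage of size $r$ has energy at most $r^2$. The word $W_j$ has energy at most
$1/3$ and fewer than $A_j$ entries.
\end{lemma}

\begin{proof}
By induction, a round has energy at most $2\rho^2$. Hence a stage has energy at
most $r^2$, and $W_j$ has energy at most $\sum_{s\ge1}4^{-s}$. The word $W_1$ has
$t^6<A_1$ entries. For $j\ge2$, a round has at most $A_{j-1}$ entries, so $W_j$
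has at most $tA_{j-1}^6<A_j$.
\end{proof}

The following quantities enter only the analysis:
\begin{equation}\label{param}
L:=\lfloor t^{1/(7d)}\rfloor,\qquad \Lambda_j:=L^{d+1-j}\quad(0\le j\le d).
\end{equation}
In this section, ``$t$ is large'' means that $t$ exceeds a number depending only
on $d$. Since $L^{7d}\le t<(L+1)^{7d}$, for large $t$ we have
\begin{equation}\label{large}
L\ge6,\qquad L^{7d}\le A_j\le 2^L/8\quad(0\le j\le d).
\end{equation}
Let $B\subset\re^d$ be a set on which $\nabla f$ is $1$-Lipschitz and
$\norm{\nabla f}\le2^L$. We call a point $y$ \emph{regular} if $y\in B$ and
$\norm{\nabla f(y)}\ge2^{-L}$. We will prove the following property by induction
on $j$.

\begin{description}
\item[Property $\mathrm P_j$.] For every $x\in\re^d$, $r\in(0,1]$ and linear
subspace $V\subset\re^d$ of codimension $j$, with probability at least $1-1/L$ the
run of $rW_j$ from $x$ satisfies at least one of the following:
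\begin{enumerate}[(a)]
\item it visits a point that is not regular;
\item its last point is at distance greater than $\Lambda_jr$ from $x$;
\item it visits a point $y$ with $\norm{P_Ve(y)}^2\ge1/A_j$.
\end{enumerate}
\end{description}

The main step concerns a single stage. The point $z$ in the next lemma will later
be chosen after the whole run is known, so the event must not depend on $z$.

\begin{lemma}\label{lstage}
Let $t$ be large, let $1\le j\le d$, and assume $\mathrm P_{j-1}$. Put
$M:=4\Lambda_j$. Fix $x\in\re^d$, $r\in(0,1]$ and a subspace $V$ of codimension
$j$, and consider the run from $x$ of a stage of order $j$ and size $r$. There is
an event of probability at least $1-1/(2L^2)$ on which the following holds for all
$z\in\re^d$. Suppose that $z$ lies below the run, that $\norm{x-z}\le Mr$, and
that every visited point $y$ is regular and satisfies
\begin{equation}\label{hyp}
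\norm{P_Ve(y)}^2\le1/A_j,\qquad\norm{P_V(y-z)}\le2r .
\end{equation}
Then the last point of the run is within distance $4r$ of $z$.
\end{lemma}

\begin{proof}
Let $A$, $N$ and $\rho$ be as in Definition~\ref{dword}. Note that $M\le4L^d$ and
$A\ge L^{7d}$. For $1\le i\le N$, let $x_i$ and $y_i$ be the first and last points
of the inner part of round $i$, and put
\[
e_i:=e(y_i),\qquad D_i:=\norm{y_i-x_i}.
\]
Let $b_i=1$ if this inner part visits a nonregular point or
$D_i>\Lambda_{j-1}\rho$, and let $b_i=0$ otherwise. We write $\E_i$ for the
conditional expectation given the rounds before round $i$. These determine $x_i$.

\emph{Step 1: one round.} We claim that, for every subspace $V'$ of codimension
$j-1$,
\begin{equation}\label{round}
\E_i[b_i]+A^2\tr\bigl(P_{V'}\,\E_i[e_ie_i^{\mathsf T}]\bigr)\ge\tfrac14 .
\end{equation}
Apply $\mathrm P_{j-1}$, with $x_i$, $\rho$ and $V'$, to the word drawn in round
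$i$ before truncation. If its run satisfies (a) or (b), then with probability at
least $1/2$ the whole word is kept and $b_i=1$. If it satisfies (c), then with
probability at least $1/(2A)$ the truncation stops at the point in (c), and then
$A^2\norm{P_{V'}e_i}^2\ge A$. In both cases the mean of
$b_i+A^2\norm{P_{V'}e_i}^2$ over the truncation is at least $1/2$. Since
$1-1/L\ge1/2$, the claim follows. Inequality \eqref{round} holds on every outcome
and for every $V'$, so we may select $V'$ after seeing the outcome.

\emph{Step 2: the event.} Define $\xi_i:=b_i+3A^2\norm{P_Ve_i}^2\in[0,4A^2]$. Put
\[
v_i:=\Bigl(e_i,\ \frac{\scal{e_i}{x_i-x}}{3Mr}\Bigr)\in\re^{d+1}
\quad\text{if }\norm{x_i-x}\le3Mr,
\]
and $v_i:=0$ otherwise. The matrix $Z_i:=v_iv_i^{\mathsf T}$ has Frobenius norm at
most $2$. Let
\[
X:=\frac1N\sum_i(\xi_i-\E_i\xi_i),\qquad Y:=\frac1N\sum_i(Z_i-\E_iZ_i).
\]
Martingale differences are orthogonal, so $\E X^2\le16A^4/N=16/A$ and
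$\E\norm Y_F^2\le4/A^5$. Our event is
\begin{equation}\label{event}
|X|+10M^2A^2\norm Y_F\le\tfrac18 .
\end{equation}
The left-hand side has second moment at most $(32+800M^4)/A=O(L^{-3d})$. By
Markov's inequality, \eqref{event} fails with probability at most $1/(2L^2)$ when
$t$ is large.

From now on, assume \eqref{event} and let $z$ satisfy the hypotheses. If
$\norm{x_i-z}<3r$ for some $i$, then by Lemma~\ref{lfejer} the last point is within
$\sqrt{10}\,r$ of $z$, and we are done. We therefore suppose that $w_i:=x_i-z$ has
norm at least $3r$ for all $i$, and derive incompatible bounds for
\[
\Phi:=\frac1N\sum_{i=1}^N\Bigl(\xi_i+\frac{A^2}{r^2}\scal{e_i}{w_i}^2\Bigr).
\]
By Lemma~\ref{lfejer}, all visited points are within $2Mr$ of $z$, and the gain of
the stage satisfies
\begin{equation}\label{gain}
G\le\tfrac12(M^2+1)r^2\le M^2r^2 .
\end{equation}

\emph{Step 3: a lower bound for $\Phi$.} By \eqref{hyp},
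$\norm{P_{V^\perp}w_i}\ge2r$. Let $a_i$ be the unit vector along $P_{V^\perp}w_i$.
Then $V_i':=V\oplus\re a_i$ has codimension $j-1$. For every $u\in\re^d$,
\[
|\scal u{a_i}|\le\frac{|\scal u{w_i}|+\norm{P_Vu}\,\norm{P_Vw_i}}{2r}
\le\frac{|\scal u{w_i}|}{2r}+\norm{P_Vu}.
\]
Hence $P_{V_i'}\preceq3P_V+r^{-2}w_iw_i^{\mathsf T}$ as quadratic forms, and
\eqref{round} gives
\begin{equation}\label{cond}
\E_i[\xi_i]+\frac{A^2}{r^2}\,w_i^{\mathsf T}\E_i[e_ie_i^{\mathsf T}]\,w_i
\ge\tfrac14 .
\end{equation}
Let $\zeta:=(x-z,\,3Mr)\in\re^{d+1}$, so that $\norm\zeta^2\le10M^2r^2$. Since
$\norm{x_i-x}\le3Mr$ for all $i$, the definition of $v_i$ yields
\[
\scal{e_i}{w_i}^2=\zeta^{\mathsf T}Z_i\,\zeta,\qquad
w_i^{\mathsf T}\E_i[e_ie_i^{\mathsf T}]\,w_i=\zeta^{\mathsf T}\E_i[Z_i]\,\zeta .
\]
Averaging \eqref{cond} over $i$ and using \eqref{event}, we obtain
\begin{equation}\label{lower}
\Phi\ge\tfrac14+X+\frac{A^2}{r^2}\,\zeta^{\mathsf T}Y\zeta\ge\tfrac18 .
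\end{equation}

\emph{Step 4: an upper bound for $\Phi$.} We apply Lemma~\ref{ldrift} to the inner
part of round $i$, with $\sigma=\rho$, $\varepsilon=2^{-L}$ and $J=3L$. Its
hypothesis holds because $f(x_i)-f(z)\le\norm{\nabla f(x_i)}\norm{w_i}\le2^{L+1}Mr$,
so that, by \eqref{large},
\[
\frac{f(x_i)-f(z)}{\eta}\le2^{2L}\cdot4\sqrt2\,MA^3\le2^{2L}A_j\le2^{3L}.
\]
Thus $D_i^2\le8L(G_i+\rho^2)$, where $G_i$ is the gain of the inner part. All terms
of $G$ are nonnegative, so \eqref{gain} gives
\begin{equation}\label{sumD}
\sum_iD_i^2\le8L\bigl(G+\tfrac12r^2\bigr)\le8LM^2r^2 .
\end{equation}
Every visited point is regular, and hence $b_i\le D_i^2/(\Lambda_{j-1}\rho)^2$.
Since $\Lambda_{j-1}=LM/4$ and $\rho^2=r^2/(2N)$, we get from \eqref{sumD} and
\eqref{hyp} that
\[
\frac1N\sum_i\xi_i\le\frac{256}L+\frac3{A^5}.
\]
The numbers $\rho\scal{e_i}{y_i-z}$ are also terms of $G$, and
$0\le\scal{e_i}{y_i-z}\le2Mr$. Therefore
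\[
\sum_i\scal{e_i}{w_i}^2\le2\sum_i\scal{e_i}{y_i-z}^2+2\sum_iD_i^2
\le\frac{4MrG}\rho+16LM^2r^2\le\bigl(6M^3\sqrt N+16LM^2\bigr)r^2 .
\]
Altogether,
\[
\Phi\le\frac{256}L+\frac3{A^5}+\frac{6M^3}{\sqrt A}+\frac{16LM^2}{A^3}
=O(L^{-1/2}),
\]
which contradicts \eqref{lower} when $t$ is large.
\end{proof}

We now pass from one stage to the whole word. If none of (a), (b) and (c) occurs,
the lemma forces the run to approach its last point as fast as the stages shrink.
At a very small scale this is incompatible with the smoothness of $f$.

\begin{proposition}\label{pkey}
If $t$ is large, then $\mathrm P_j$ holds for $0\le j\le d$.
\end{proposition}

\begin{proof}
For $j=0$ we have $V=\re^d$, and the starting point satisfies (a) or (c). Let
$j\ge1$ and assume $\mathrm P_{j-1}$. The word $rW_j$ consists of stages of sizes
$r_s:=2^{-s}r$, for $1\le s\le t$, and $t\ge2L$. Let $x^{(s)}$ be the first point of
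stage $s$, and let $\bar y$ be the last point of the whole run. We apply
Lemma~\ref{lstage} to each of the first $2L$ stages, conditionally on the earlier
ones. With probability at least $1-1/L$, all the resulting events occur. Suppose
that they do, and that (a), (b) and (c) all fail.

By the \emph{tail} $s$ we mean the part of the run from $x^{(s)}$ to $\bar y$. It
has energy at most $4r_s^2$ and fewer than $A_j$ steps. So the sum $\ell_s$ of its
step lengths satisfies
\begin{equation}\label{tail}
\ell_s\le2r_s\sqrt{A_j}.
\end{equation}
Let $z_s$ be a point visited by this tail at which $f$ is smallest. Then $z_s$ lies
below the tail, and Lemma~\ref{lfejer} gives $\norm{\bar y-z_s}\le2r_s$. As (c)
fails, \eqref{tail} also gives $\norm{P_V(y-z_s)}\le2r_s$ for every point $y$ of
the tail.

We claim that
\begin{equation}\label{zoom}
\norm{x^{(s)}-\bar y}\le2\Lambda_jr_s\qquad(1\le s\le2L).
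\end{equation}
For $s=1$ this is the failure of (b). If it holds for $s$, then
$\norm{x^{(s)}-z_s}\le(2\Lambda_j+2)r_s\le4\Lambda_jr_s$, so Lemma~\ref{lstage}
applies to stage $s$ with $z=z_s$. Hence
\[
\norm{x^{(s+1)}-\bar y}\le4r_s+2r_s=12\,r_{s+1}\le2\Lambda_jr_{s+1},
\]
and \eqref{zoom} is proved.

Take $s=2L$. By \eqref{tail} and \eqref{large}, $\ell_s\le2^{-L}/4$. All points $y$
of the tail are regular, so
\[
\norm{e(y)-e(x^{(s)})}
\le\frac{2\norm{\nabla f(y)-\nabla f(x^{(s)})}}{\norm{\nabla f(x^{(s)})}}
\le\tfrac12 .
\]
Thus $\scal{e(y)}{e(x^{(s)})}\ge1/2$, and consequently
$\norm{x^{(s)}-\bar y}\ge\ell_s/2$. Stage $s$ contains $N=A_{j-1}^5$ steps of length
$r_s/\sqrt{2N}$. It follows that
$\norm{x^{(s)}-\bar y}\ge r_s\sqrt{N/8}>2\Lambda_jr_s$, contrary to \eqref{zoom}.
\end{proof}

It remains to arrange these words in a sequence that serves all dimensions.

\begin{definition}\label{dseq}
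Write each integer $m\ge1$ as $m=7^jq$, with $q$ not divisible by $7$. \emph{Epoch}
$m$ is the word $m^{-1}W_j(2^q)$. The sequence $(\rho_k)_{k\ge0}$ is the
concatenation of independent epochs $1,2,3,\dots$
\end{definition}

By Lemma~\ref{lsize}, epoch $m$ has fewer than $2^m$ entries, and
$\sum\rho_k^2\le\frac13\sum m^{-2}<1$. If $7$ divides $m$, the entries of the first
stage of epoch $m$ add up to at least $m^{-1}(2^{5m/7}/8)^{1/2}$, so
$\sum\rho_k=\infty$.

\section{Superpolynomial convergence with and without an error bound}\label{s4}

Fix $d\ge1$ and let $\alpha$ be as in \eqref{alpha}. We call epoch $m$
\emph{relevant} if $m=7^dq$ with $q$ not divisible by $7$. The corresponding value
of $L$ in \eqref{param} is $L_m:=\lfloor2^{q/(7d)}\rfloor$. For large $k$, let
$m(k)$ be the largest relevant $m$ with $2^{m+1}\le k$. Epoch $m(k)$ ends before
iteration $k$. Consecutive relevant indices differ by at most $2\cdot7^d$, so
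$2^{m(k)}$ is at least a constant multiple of $k$. Hence, with $m$ ranging over the
relevant indices,
\begin{equation}\label{epochs}
\sum_m\frac1{L_m}<\infty,\qquad\lim_{m\to\infty}\frac{L_m}m=\infty,\qquad
\lim_{k\to\infty}\frac{L_{m(k)}}{k^\alpha}=\infty .
\end{equation}
In all statements below, the problem and the starting point are fixed
independently of $(\rho_k)$.

\begin{theorem}\label{t1}
Let $f:\re^d\to\re$ be convex and differentiable, with a minimizer $x^*$. Suppose
that $\norm{x^0-x^*}\le R$ and that $\nabla f$ is $\beta$-Lipschitz, with
$\beta>0$, on the closed ball $B$ of center $x^*$ and radius $R+1$. Let
$x^{k+1}=x^k-\rho_ke(x^k)$, with $(\rho_k)$ as in Definition~\ref{dseq}.
\begin{enumerate}[(i)]
\item There is $k_0$, depending only on $d$ and $R$, such that for each $k\ge k_0$,
with probability at least $1-k^{-\alpha}$,
\begin{equation}\label{rate}
\min_{i\le k}\norm{\nabla f(x^i)}\le\beta\exp(-k^\alpha).
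\end{equation}
\item Almost surely, \eqref{rate} holds for all large $k$ and $(x^k)$ converges to
a minimizer of $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Dividing $f$ by $\beta$ does not change the iterates, so we take $\beta=1$. By
Lemma~\ref{lfejer}, all iterates lie in $B$, where $\norm{\nabla f}\le R+1$. Let $m$
be a relevant index so large that Proposition~\ref{pkey} applies and
$L_m/m\ge2(R+1)$. Conditionally on the earlier epochs, we use $\mathrm P_d$ for
epoch $m$, with $r=1/m$ and $V=\{0\}$.

Alternative (c) is impossible. So is (b), because $\Lambda_dr=L_m/m$ is at least
the diameter of $B$. Hence, with probability at least $1-1/L_m$, the epoch visits a
point where $\norm{\nabla f}<2^{-L_m}$. Taking $m=m(k)$ and using \eqref{epochs},
we obtain (i). By \eqref{epochs} and the Borel--Cantelli lemma, almost surely all
but finitely many relevant epochs visit such a point. This gives the first part of
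(ii).

If an iterate is a minimizer, the sequence is eventually constant. Otherwise,
almost surely the gradients tend to $0$ along a subsequence, so some cluster point
$\bar x$ is a minimizer. By Lemma~\ref{lfejer},
$\norm{x^l-\bar x}^2\le\norm{x^k-\bar x}^2+\sum_{i\ge k}\rho_i^2$ for $l\ge k$, and
therefore $x^k\to\bar x$.
\end{proof}

The minimum in \eqref{rate} corresponds to the usual practice of stopping at the
first small residual. The iterates themselves cannot converge at this speed unless
they stop, because $\sum\rho_k=\infty$. To obtain a rate for the whole sequence, we
shorten the steps as the residual decreases. Let $\nu_k$ be the largest integer
$\nu\ge1$ such that
\[
\min_{i\le k}\norm{\nabla f(x^i)}\le2^{-4^\nu},
\]
with $\nu_k:=0$ if there is none. The \emph{damped iteration} is
\begin{equation}\label{damped}
x^{k+1}=x^k-\theta_k\rho_k\,e(x^k),\qquad\theta_k:=2^{-2^{\nu_k}} .
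\end{equation}
If a minimizer is reached, we put $\nu_k=\infty$ and $\theta_k=0$. We need a
H\"older error bound to convert small gradients into small distances. Its constants
are not used by the iteration.

\begin{theorem}\label{t2}
Let $f:\re^d\to\re$ be convex, with $1$-Lipschitz gradient and a nonempty set $S$
of minimizers. Let $R:=\dist(x^0,S)$, and let $B$ be the closed ball of center
$P_S(x^0)$ and radius $R+1$. Assume that, for some $c,\gamma>0$,
\begin{equation}\label{heb}
\dist(x,S)\le c\,\norm{\nabla f(x)}^\gamma\qquad(x\in B).
\end{equation}
Then, almost surely, the sequence \eqref{damped} converges to a point $\bar x\in S$
and
\[
\norm{x^k-\bar x}\le\exp(-k^{\alpha/2})\qquad\text{for all large }k.
\]
\end{theorem}

\begin{proof}
The factors $\theta_k\le1/2$ are nonincreasing, and all iterates lie in $B$. Put
\[
c_0:=\max\Bigl\{2R,\ \sup_{\nu\ge1}c\,2^{2^\nu-\gamma4^\nu}\Bigr\}<\infty,
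\qquad c_1:=2(c_0+1).
\]
Given $k$, let $\kappa\le k$ be the first index with $\nu_\kappa=\nu_k$. If
$\nu_k\ge1$, then $\norm{\nabla f(x^\kappa)}\le2^{-4^{\nu_k}}$, and \eqref{heb}
gives $\dist(x^\kappa,S)\le c_0\theta_k$. If $\nu_k=0$, then $\kappa=0$ and the same
bound holds. The steps from index $\kappa$ on have energy at most $\theta_k^2$. By
Lemma~\ref{lfejer}, the iterates from that index on stay within
$(c_0+1)\theta_k$ of $P_S(x^\kappa)$. In particular,
\begin{equation}\label{cauchy}
\dist(x^k,S)\le c_1\theta_k,\qquad\norm{x^l-x^k}\le c_1\theta_k\quad(l\ge k).
\end{equation}
The same argument applies to the auxiliary sequence in which the factor is frozen
at $\theta_k$ from index $k$ on.

Consider a relevant epoch $m=7^dq$, large enough that Proposition~\ref{pkey}
applies and $L_m/m\ge c_1$. Condition on the earlier epochs, and let $k$ be the
index at which epoch $m$ begins. If $\nu_k<\infty$, the auxiliary sequence runs the
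word $(\theta_k/m)W_d(2^q)$ during this epoch. It remains in $B$, and by
\eqref{cauchy} it cannot satisfy (b). So $\mathrm P_d$ shows that, with probability
at least $1-1/L_m$, it visits a point where $\norm{\nabla f}<2^{-L_m}$. The actual
and auxiliary sequences agree until $\nu$ first increases. Therefore, on this
event, the value $\nu'$ of $\nu$ at the end of the epoch satisfies
\begin{equation}\label{level}
\nu'\ge\min\{\nu_k+1,\lambda_m\},\qquad
\lambda_m:=\lfloor\log_4L_m\rfloor=\lfloor q/(14d)\rfloor .
\end{equation}
This is trivially true if $\nu_k=\infty$. By the Borel--Cantelli lemma, almost
surely \eqref{level} holds for all but finitely many relevant epochs.

From one relevant epoch to the next, $\lambda_m$ increases by at most one, and
infinitely often it does not increase. By \eqref{level}, the deficit
$\max\{\lambda_m-\nu',0\}$ is then eventually nonincreasing. While positive, it
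drops each time $\lambda_m$ stays the same. So it is eventually zero. For all large
$k$ we thus have $4^{\nu_k+1}>L_{m(k)}$, and hence
\[
\theta_k\le2^{-\frac12\sqrt{L_{m(k)}}}.
\]
The result now follows from \eqref{cauchy} and \eqref{epochs}.
\end{proof}

\section{Convex feasibility and a comparison with MAP and CRM}\label{s5}

We return to the sets $K$ and $U$. For $f=\frac12\dist^2(\cdot,K)$, the iteration
of Theorem~\ref{t1} is \eqref{method}, and \eqref{damped} is \eqref{method} with
$\theta_k\rho_k$ in place of $\rho_k$. Both use one projection onto each set per
step.

\begin{corollary}\label{c1}
Let $K\subset\re^n$ be closed and convex, and let $U$ be an affine manifold of
dimension $d\ge1$. Assume that $S\ne\emptyset$, fix $x^0\in U$, and put
$R:=\dist(x^0,S)$.
\begin{enumerate}[(i)]
\item Almost surely, the sequence \eqref{method} converges to a point of $S$, and
for all large $k$,
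\[
\min_{i\le k}\norm{x^i-T(x^i)}\le\exp(-k^\alpha),\qquad
\min_{i\le k}\dist^2(x^i,K)\le\delta^2+2(R+1)\exp(-k^\alpha).
\]
\item If $K$ is semialgebraic, then almost surely the damped sequence converges to
a point $\bar x\in S$, and $\norm{x^k-\bar x}\le\exp(-k^{\alpha/2})$ for all large
$k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Item (i) follows from Proposition~\ref{pgrad}, Theorem~\ref{t1} and the inequality
$f(x)-\min f\le(R+1)\norm{\nabla f(x)}$ on $B$. For (ii) we use the \L ojasiewicz
inequality \cite[Corollary 2.6.7]{BCR}: if $g$ and $h$ are continuous semialgebraic
functions on a compact semialgebraic set, and $h$ vanishes wherever $g$ does, then
$|h|\le c|g|^\gamma$ for some $c,\gamma>0$. By the Tarski--Seidenberg theorem,
$g=\norm{\nabla f}$ and $h=\dist(\cdot,S)$ are semialgebraic, and both vanish
exactly on $S$. Hence \eqref{heb} holds and Theorem~\ref{t2} applies.
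\end{proof}

Item (ii) covers, for instance, every feasible semidefinite feasibility problem,
with or without a strictly feasible point. When $\delta>0$, formula \eqref{crm}
gives $\norm{C(x)-x}\ge\delta$, while $\rho_k\to0$. In the inconsistent case,
\eqref{method} is therefore eventually CRM with shortened steps, and it finds the
best approximation pair that CRM cannot converge to.

The number of sets does not affect the exponent. For nonempty closed convex sets
$K_1,\dots,K_p\subset\re^n$, the function $f=\frac1{2p}\sum_i\dist^2(\cdot,K_i)$
has the $1$-Lipschitz gradient $\Id-\frac1p\sum_iP_{K_i}$. If $f$ attains its
minimum, Theorem~\ref{t1} applies with $d=n$ to steps in the direction of the
simultaneous projection method. So does Theorem~\ref{t2} if the sets are
semialgebraic.

Next we show that neither MAP nor CRM has the property in Corollary~\ref{c1}(ii).
The example is an epigraph touching a hyperplane at one point, as in the first
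family of \cite{ABBIS}, but with an edge.

\begin{proposition}\label{pex}
Let $K\subset\re^3$ be the epigraph of $\varphi(s,y)=|s|/2+y^2$, and let
$U=\re^2\times\{0\}$, so that $S=\{0\}$. Start from $x^0=(s_0,y_0)\in U$ with
$0<y_0\le1/10$ and $y_0^2\le|s_0|\le2y_0^2$. Then the MAP sequence and the CRM
sequence both satisfy
\[
\norm{x^k}\ge\bigl(y_0^{-2}+60k\bigr)^{-1/2}\qquad(k\ge0).
\]
\end{proposition}

\begin{proof}
Let $x=(s,y)$ with $0<y\le1/10$ and $|s|\le2y^2$. Write $P_K(x)=(u,w,h)$, so that
$T(x)=(u,w)$ and $h=\varphi(u,w)>0$. The optimality condition
$x-(u,w)\in h\,\partial\varphi(u,w)$ gives
\[
w=\frac y{1+2h},\qquad u=\operatorname{sign}(s)\max\{|s|-h/2,\,0\}.
\]
Hence $h\le\varphi(s,y)\le2y^2$ and $y\ge w\ge y(1-4y^2)$. Moreover,
$2w^2\ge2y^2-8hy^2\ge|s|-h/2$, so $|u|\le2w^2$. Thus MAP preserves the assumptions
on $x$.

For CRM, assume also that $|s|\ge y^2$, and by symmetry that $s>0$. If $u=0$, then
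$h=w^2\le y^2$ and $s-h/2>0$, a contradiction. So $u=2h-2w^2>0$ and
$x-T(x)=h\,(1/2,\,2w)$. Put $q:=2h/(1/4+4w^2)$, so that $0<q\le16y^2\le0.16$.
Formula \eqref{crm} gives
\[
C(x)=(s_+,y_+)=\bigl(u-q/4,\ w(1-q)\bigr)=\bigl(-2w^2(1-2q),\ w(1-q)\bigr).
\]
Then $|s_+|/y_+^2=2(1-2q)/(1-q)^2\in[1,2]$, so CRM preserves all the assumptions.

For both methods we have shown that $y_k\ge y_{k+1}\ge y_k(1-20y_k^2)$. Since
$(1-v)^{-2}\le1+3v$ for $0\le v\le1/5$, we get $y_{k+1}^{-2}\le y_k^{-2}+60$, and
the result follows.
\end{proof}

On this example, three sequences follow the same field of directions from the same
starting point. With the lengths of MAP or of CRM, the error is at least of order
$k^{-1/2}$. With those of \eqref{damped}, it is almost surely $o(k^{-a})$ for every
$a>0$.

Two questions remain. The factor $7^d$ in \eqref{alpha} arises because each level
of the construction pays a fixed power of the cost of the level below. We
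conjecture that an exponent $\alpha$ of order $1/d$ is attainable. Also, randomness
is used only to interrupt an inner word at a useful moment. We do not know whether
one deterministic sequence of lengths works for all problems.

\begin{thebibliography}{99}\small

\bibitem{AP} J.M. Altschuler, P.A. Parrilo: Acceleration by stepsize hedging II:
silver stepsize schedule for smooth convex optimization. arXiv:2309.16530 (2023).

\bibitem{ABBIS} R. Arefidamghani, R. Behling, Y. Bello-Cruz, A.N. Iusem,
L.-R. Santos: The circumcentered-reflection method achieves better rates than
alternating projections. Comput. Optim. Appl. 79, 507--530 (2021).

\bibitem{BCbook} H.H. Bauschke, P.L. Combettes: Convex Analysis and Monotone
Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017).

\bibitem{BCK} H.H. Bauschke, P.L. Combettes, S.G. Kruk: Extrapolation algorithm for
affine-convex feasibility problems. Numer. Algorithms 41, 239--274 (2006).

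\bibitem{cCRM} R. Behling, Y. Bello-Cruz, A.N. Iusem, L.-R. Santos: On the
centralization of the circumcentered-reflection method. Math. Program. 205,
337--371 (2024).

\bibitem{BBS18} R. Behling, Y. Bello-Cruz, L.-R. Santos: Circumcentering the
Douglas--Rachford method. Numer. Algorithms 78, 759--776 (2018).

\bibitem{BBS21} R. Behling, Y. Bello-Cruz, L.-R. Santos: On the
circumcentered-reflection method for the convex feasibility problem. Numer.
Algorithms 86, 1475--1494 (2021).

\bibitem{BC1} Y. Bello-Cruz: On the sharp linear convergence rate of the
circumcentered--reflection method on subspaces. arXiv:2606.07888 (2026).

\bibitem{BC2} Y. Bello-Cruz: Q-quadratic convergence of the centralized
circumcentered-reflection method under a relative interior condition.
arXiv:2604.11450 (2026).

\bibitem{BZJ} M. Blanchard, J. Zhang, P. Jaillet: Memory-constrained algorithms for
convex optimization via recursive cutting-planes. arXiv:2306.10096 (2023).

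\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry. Springer
(1998).

\bibitem{BLY} J.M. Borwein, G. Li, L. Yao: Analysis of the convergence rate for the
cyclic projection algorithm applied to basic semialgebraic convex sets. SIAM J.
Optim. 24, 498--527 (2014).

\bibitem{DD} D. Davis, D. Drusvyatskiy: A short proof of near-linear convergence of
adaptive gradient descent under fourth-order growth and convexity.
arXiv:2604.13393 (2026).

\bibitem{DDJ} D. Davis, D. Drusvyatskiy, L. Jiang: Gradient descent with adaptive
stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791
(2024).

\bibitem{GK} C.W. Gear, I.G. Kevrekidis: Telescopic projective methods for
parabolic differential equations. J. Comput. Phys. 187, 95--109 (2003).

\bibitem{Goffin} J.-L. Goffin: On convergence rates of subgradient optimization
methods. Math. Program. 13, 329--347 (1977).

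\bibitem{Kal} Z. Kalousek: Steepest descent method with random step lengths. Found.
Comput. Math. 17, 359--422 (2017).

\bibitem{NY} A.S. Nemirovsky, D.B. Yudin: Problem Complexity and Method Efficiency
in Optimization. Wiley (1983).

\bibitem{Pierra} G. Pierra: Decomposition through formalization in a product space.
Math. Program. 28, 96--115 (1984).

\bibitem{SZ} O. Shamir, T. Zhang: Stochastic gradient descent for non-smooth
optimization: convergence results and optimal averaging schemes. Proc. 30th ICML,
71--79 (2013).

\bibitem{Shor} N.Z. Shor: Minimization Methods for Non-Differentiable Functions.
Springer (1985).

\end{thebibliography}
\end{document}
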